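\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hp}{h^{\mathrm p}}
\newcommand{\tp}{\theta^{\mathrm p}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
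\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{\huge Optimal Rates for Differentially Private Sparse Learning without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of differential privacy for competing with the best $s$-sparse vector in the unit $\ell_1$ ball of $\RR^d$, when gradients are bounded entrywise and no eigenvalue condition holds. With $n$ examples, this cost was known to lie between $\sqrt s/(n\epsilon)$, the rate for a known support, and $s\log d/(n\epsilon)$, the rate of the exponential mechanism. We show that both ends occur. For generic smooth convex losses we prove a lower bound of order $s\log d/(n\epsilon)$ in high dimension. It holds under $(\epsilon,\delta)$-privacy, for arbitrary output vectors, and it is tight up to a constant. For linear regression, logistic regression and every other Lipschitz generalized linear loss, we give a purely $\epsilon$-private algorithm with excess risk $\tilde O(\sqrt s/(n\epsilon))$ on every dataset, and a nearly matching lower bound. The algorithm uses exhaustive search and outputs a short sum of clipped sparse linear forms. Given unlabeled auxiliary features, it outputs an $s$-sparse vector at the same privacy cost.
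\end{abstract}

\section{Introduction}\label{sec:intro}
Sensitive datasets often have many attributes and comparatively few records. Sparse models make learning from such data possible, and differential privacy (DP) \citep{dwork2006} limits what the fitted model reveals about any one record. This paper asks how much accuracy must be given up to have both. For a dataset $S=\{\xi_i\}_{i=1}^n$, the benchmark is the sparsity constrained problem
\begin{align}\label{eq:problem}
\min_{\theta\in\Theta_s}L_S(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;\xi_i),\qquad
\Theta_s=\{\theta\in\RR^d:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.
\end{align}
The \emph{excess empirical risk} of an algorithm is the expected loss of its output minus this minimum. We assume only that the gradients of $\ell$ are bounded in $\ell_\infty$ norm. In regression, this means that each feature is bounded, while features may be arbitrarily correlated.

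Most work on private sparse learning assumes restricted strong convexity or a related eigenvalue condition \citep{kifer2012,thakurta2013,wang2019a,cai2021}. Much less is known without one. If the support is given, noisy mirror descent has excess risk $\tilde O(\sqrt s/(n\epsilon))$ under $(\epsilon,\delta)$-DP, and this is optimal for Lipschitz convex losses \citep{asi2021}. If the support is unknown, one can select it by the exponential mechanism \citep{mcsherry2007,kifer2012}, at a cost of $O(s\log d/(n\epsilon))$. The private Frank--Wolfe method of \citet{talwar2015} achieves $\tilde O((n\epsilon)^{-2/3})$ for regression, and gains nothing from sparsity.

\citet{wang2019b} proposed a knowledge transfer framework for this setting, in which auxiliary features carry information from a ``teacher'' to a sparse ``student''. For any smooth loss with gradient bound $\gamma$, and a parameter with $s$ bounded entries, they state a privacy cost of order $\gamma s^{3/2}\sqrt{\log d}/(n\epsilon)$. Dividing by $\gamma$ and by the $\ell_1$ radius $s$ gives $\sqrt{s\log d}/(n\epsilon)$, which is essentially the rate for a known support. They ask for a lower bound to decide whether this is optimal. Their privacy proof uses a sensitivity estimate that fails under a sparsity constraint (Appendix~\ref{app:sens}), so the upper bound is open as well. Their bound is phrased in parameter error. Since the parameter need not be identifiable without an eigenvalue condition, we use excess risk, as in the work of Talwar et al.\ with which they compare.

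The question is therefore whether privacy costs $\sqrt s$ or $s$ when the support is unknown. We show that the answer depends on the loss. Table~\ref{tab:rates} compares the rates, and our contributions are as follows.
\begin{itemize}
\item \textbf{For generic losses the cost is $s$.} For convex smooth losses and $d\ge Cs^2$, every $(\epsilon,\delta)$-DP algorithm with $\delta\ll1/n$ has excess risk $\Omega(\min\{1,s\log(d/s^2)/(n\epsilon)\})$. The output may be any vector in $\RR^d$. In high dimension the exponential mechanism is thus optimal up to a constant, and approximate privacy gives no advantage over pure privacy.
\item \textbf{For generalized linear losses the cost is $\sqrt s$.} We give an $\epsilon$-DP algorithm with excess risk $\tilde O(\sqrt s/(n\epsilon))$ for every design and every Lipschitz loss of a linear prediction, convex or not. More generally, it competes with any finite subset $\Theta$ of the $\ell_1$ ball at cost $\tilde O(\sqrt{\log|\Theta|}/(n\epsilon))$, where the exponential mechanism pays $\log|\Theta|/(n\epsilon)$. For linear and logistic regression, the minimax rate over all predictors is $\min\{\sqrt s/(n\epsilon),(n\epsilon)^{-2/3}\}$ up to logarithmic factors.
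\item \textbf{Knowledge transfer provably helps.} The predictor above is piecewise linear. With unlabeled auxiliary features, the algorithm outputs an $s$-sparse vector at the same privacy cost. Without such features, no purely private algorithm with a linear output can do so.
\end{itemize}
These results concern accuracy. Like support selection by the exponential mechanism, our algorithm is an exhaustive search. It examines $(nd)^{O(s)}$ candidates.

\begin{table}[t]
\caption{Excess empirical risk without eigenvalue conditions, for $d\ge Cs^3$, $n\epsilon\ge Cs^{3/2}\log d$ and $\delta\le1/(600n)$.}\label{tab:rates}
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Loss & Privacy & Output & Rate\\
\midrule
Known support \citep{asi2021} & convex & $(\epsilon,\delta)$ & $s$-sparse & $\tilde O(\sqrt s/(n\epsilon))$\\
\citet{talwar2015} & squared, logistic & $(\epsilon,\delta)$ & $\ell_1$ ball & $\tilde O((n\epsilon)^{-2/3})$\\
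Exponential mechanism & convex & $\epsilon$ & $s$-sparse & $O(s\log d/(n\epsilon))$\\
\midrule
\textbf{Theorem~\ref{thm:generic}} & smooth convex & $(\epsilon,\delta)$ & any vector & $\Omega(s\log d/(n\epsilon))$\\
\textbf{Corollary~\ref{cor:sparse}} & generalized linear & $\epsilon$ & clipped chain & $\tilde O(\sqrt s/(n\epsilon))$\\
\textbf{Theorem~\ref{thm:reglower}} & squared, logistic & $(\epsilon,\delta)$ & any predictor & $\Omega(\sqrt s\log d/(n\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $e_j$ for the $j$-th basis vector, and $B_1$ for the unit $\ell_1$ ball. The distance $\dist(\theta,K)$ is always taken in $\ell_1$ norm. The map $\clip_\rho$ projects a real number onto $[-\rho,\rho]$. Logarithms are natural, and $c,C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\log(nd)$ and, for approximate privacy, of $\log(1/\delta)$. Throughout, $1\le s\le d$ and $1/n\le\epsilon\le1$.

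\subsection{Additional Related Work}
Bounds for private generalized linear models that depend on norms or on the rank of the design appear in \citet{song2021} and \citet{bassily2021}. They do not improve when the comparator is sparse. \citet{ghazi2024} treat sparse gradients, and \citet{gu2026} treat private support recovery.

Our algorithm builds on Maurey's sampling argument \citep{pisier1981,zhang2002}. Exponential weights along a chain of approximations were used in online learning by \citet{gaillard2015} and for generalization bounds by \citet{asadi2020}. \citet{blasiok2019} used chaining for private query release. A chain of nets in the empirical metric would depend on the private features. We avoid this by building the chain's increment bounds into the predictor. That improper outputs and public data can help a private learner is known for classification \citep{beimel2010,alon2019}.

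Our generic lower bound combines fingerprinting \citep{bun2014}, in the form used for selection by \citet{steinke2017}, with the $\ell_1$ isometry property of expanders \citep{berinde2008}. Convex losses indexed by subsets of a code were used by \citet{feldman2016} to study non-private generalization.

\section{Preliminaries}\label{sec:pre}
A convex function is $\beta$-smooth if its gradient is $\beta$-Lipschitz in $\ell_2$ norm. Two datasets are adjacent if they differ in one example.

\begin{definition}[\citealp{dwork2006}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP[\mathcal A(S)\in O]\le e^\epsilon\PP[\mathcal A(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$. It is $\epsilon$-DP, or purely private, if this holds with $\delta=0$.
\end{definition}

\begin{lemma}[see \citealp{dwork2014}]\label{lem:basic}
Differential privacy is preserved by post-processing. An adaptive composition of $\epsilon_j$-DP steps is $(\sum_j\epsilon_j)$-DP. An $(\epsilon,\delta)$-DP algorithm is $(g\epsilon,ge^{g\epsilon}\delta)$-DP with respect to changes of $g$ examples.
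\end{lemma}

The privacy of the exponential mechanism depends only on how much the \emph{differences} between scores can change. Our algorithm relies on this fact.

\begin{lemma}[\citealp{mcsherry2007,dong2020}]\label{lem:em}
Let $U$ be a finite set and draw $u\in U$ with probability proportional to $\exp(-\beta V_S(u))$. Then $\EE V_S(u)\le\min_UV_S+\log|U|/\beta$. If for all adjacent $S,S'$ the function $V_S-V_{S'}$ takes values in an interval of length $\Delta$, then the draw is $\beta\Delta$-DP. The privacy claim also holds for densities with respect to a fixed base measure.
\end{lemma}

\section{The Proposed Algorithm}\label{sec:alg}
Here each example is a pair $(x,y)$ with $x\in[-1,1]^d$, and the loss is \emph{generalized linear}: $\ell(\theta;x,y)=\phi(\la x,\theta\ra,y)$, where $\phi(\cdot,y)$ is $G$-Lipschitz on $[-1,1]$ for each $y$. For a predictor $h$ we write $L_S(h)=n^{-1}\sum_i\phi(h(x_i),y_i)$.

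The algorithm takes a finite comparator set $\Theta\subset B_1$ and $m\ge0$ public auxiliary features $\tilde x_1,\dots,\tilde x_m\in[-1,1]^d$. Let $J$ be the least positive integer with $4^J\log(3d)\ge\log|\Theta|$, and set
\begin{align*}
\Lambda=\log(4(n+m)),\qquad \rho_j=5\sqrt\Lambda\,2^{-j},\qquad \epsilon_j=\tfrac14\,2^{(j-J)/2}\epsilon .
\end{align*}
For $j<J$, let $\cM_j$ be the set of averages of $4^j$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$, with repetition allowed. Let $\cM_J=\Theta$. Then
\begin{align}\label{eq:sizes}
\log|\cM_j|\le4^j\log(3d)\quad(j\in[J]),\qquad 4^J\log(3d)\le4\log(3d|\Theta|).
\end{align}

A \emph{chain} is a sequence $\omega=(\theta_1,\dots,\theta_J)\in\cM_1\times\dots\times\cM_J$. With $\theta_0=0$, it defines the predictor
\begin{align}\label{eq:chain}
h_\omega(x)=\clip_1\Big(\sum_{j=1}^J\clip_{\rho_j}\la x,\theta_j-\theta_{j-1}\ra\Big).
\end{align}
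We say that $\omega$ \emph{fits} $x$ if $|\la x,\theta_j-\theta_{j-1}\ra|\le\rho_j$ for all $j$. In that case the sum telescopes and $h_\omega(x)=\la x,\theta_J\ra$. Let $\Omega$ be the set of chains that fit every auxiliary feature. If $m=0$, it contains all chains.

\begin{algorithm}[h]
\caption{Differentially Private Sparse Learning via Clipped Chaining}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Private dataset $S$, comparator set $\Theta$, auxiliary features (optional), $\epsilon$, $G$
\FOR{$j=1,\dots,J$}
\STATE Let $U_j$ be the set of $u\in\cM_j$ such that some chain in $\Omega$ begins with $(\theta_1,\dots,\theta_{j-1},u)$
\STATE For $u\in U_j$, let $V_S^j(u)$ be the minimum of $L_S(h_\omega)$ over those chains
\STATE Draw $\theta_j\in U_j$ with probability proportional to $\exp\big(-n\epsilon_jV_S^j(\theta_j)/(8G\rho_j)\big)$
\ENDFOR
\ENSURE Teacher $\hp=h_{(\theta_1,\dots,\theta_J)}$ and student $\tp=\theta_J$
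\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} chooses a chain one link at a time. Link $j$ takes about $4^j\log d$ bits to describe. Because of the clipping, it and all later links can move a prediction by only about $2^{-j}$. Choosing it therefore costs about $4^j\cdot2^{-j}=2^j$ in units of $1/(n\epsilon)$, up to logarithms. The total is about $2^J\approx\sqrt{\log|\Theta|}$. Nothing is lost by clipping, since every comparator is the last link of a chain that fits all the data.

The teacher needs no auxiliary features. Their role is to rule out chains that are often clipped, so that the student makes the same prediction as the teacher on most inputs.

\section{Main Results}\label{sec:main}
We first treat generic convex losses, then generalized linear losses, and finally linear and logistic regression. All proofs are in the appendices.

\subsection{Results for Generic Models}
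\begin{theorem}\label{thm:generic}
Let $d\ge Cs^2$ and $\delta\le1/(600n)$. There is a loss that is convex and $d$-smooth, with $\|\nabla\ell(\theta;\xi)\|_\infty\le1$ for all $\theta\in\RR^d$ and all $\xi$, such that the following holds. For every $(\epsilon,\delta)$-DP algorithm with output $\hat\theta\in\RR^d$, there is a dataset $S$ of size $n$ with
\begin{align*}
\EE L_S(\hat\theta)-\min_{\theta\in\Theta_s}L_S(\theta)\ge c\min\Big\{1,\frac{s\log(d/s^2)}{n\epsilon}\Big\}.
\end{align*}
If $d\ge(2s)^C$, then $S$ can be chosen so that a single vector of $\Theta_s$ minimizes the loss of every example over $\RR^d$.
\end{theorem}

The matching upper bound is a standard two-stage use of the exponential mechanism, in the spirit of \citet{kifer2012} and \citet{bassily2014}.

\begin{proposition}\label{prop:twostage}
For every convex loss with $\|\nabla\ell\|_\infty\le1$, there is an $\epsilon$-DP algorithm with output in $\Theta_s$ and excess empirical risk at most $16s\log(ed/s)/(n\epsilon)$.
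\end{proposition}

\begin{remark}
For fixed $a>0$ and $d\ge Cs^{2+a}$, the minimax excess risk is therefore of exact order $\min\{1,s\log d/(n\epsilon)\}$, under both pure and approximate privacy. For smaller $d\ge C$, apply Theorem~\ref{thm:generic} with sparsity $\min\{s,\lfloor\sqrt{d/C}\rfloor\}$. Together with the upper bound $\tilde O(\sqrt d/(n\epsilon))$ of \citet{asi2021}, this shows that the rate under $(\epsilon,\delta)$-DP is $\min\{n\epsilon,s,\sqrt d\}/(n\epsilon)$ up to logarithmic factors. Sparsity stops helping at $s\approx\sqrt d$.
\end{remark}

\begin{remark}
The proof plays two attacks against each other. Take $\epsilon=1$ and $n\approx s\log d$. An accurate output that is spread over many more than $n^2$ coordinates can be traced by fingerprinting. An accurate output that is concentrated on $O(n^2)$ coordinates singles out a short list of codewords, and the list reveals a secret bit from most examples.
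\end{remark}

\subsection{Results for Generalized Linear Models}
The logistic loss on $[-1,1]^d$ has all the convexity, smoothness and gradient properties listed in Theorem~\ref{thm:generic}. It nevertheless admits a much better rate, because it depends on $\theta$ only through a prediction.

\begin{theorem}\label{thm:chain}
Algorithm~\ref{alg:main} is $\epsilon$-DP. For every dataset, every finite $\Theta\subset B_1$ and every list of auxiliary features, including the empty list,
\begin{align*}
\EE L_S(\hp)-\min_{\theta\in\Theta}L_S(\theta)\le\frac{CG\sqrt{\Lambda\log(3d)\log(3d|\Theta|)}}{n\epsilon}.
\end{align*}
\end{theorem}

To run the algorithm \emph{with sparsity $s$}, we take $\Theta$ to be the set of vectors in $\Theta_s$ whose entries are integer multiples of $1/(ns)$.

\begin{corollary}\label{cor:sparse}
On every dataset, Algorithm~\ref{alg:main} with sparsity $s$ satisfies
\begin{align*}
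\EE L_S(\hp)-\min_{\theta\in\Theta_s}L_S(\theta)\le CG\cE,\qquad\text{where}\quad
\cE=\frac{\sqrt{s\Lambda\log(3d)\log(3nd)}}{n\epsilon}.
\end{align*}
\end{corollary}

\begin{remark}
When $n$ is at most polynomial in $d$, the teacher has $O(\log(2s))$ clipped terms and reads only $O(s)$ features. If only the labels are private, the training features can serve as auxiliary features. Then $L_S(\tp)=L_S(\hp)$, so the bound holds for the $s$-sparse vector $\tp$.
\end{remark}

Next, let the examples be drawn independently from a distribution $\cD$ with $\EE|\phi(0,y)|<\infty$, and let $L_\cD$ denote the population loss. The following condition holds in well-specified models. It places no restriction on the law of $x$.

\begin{condition}\label{con:model}
There are $\theta^*\in\Theta_s$ and $\mu>0$ such that, almost surely and for all $t\in[-1,1]$,
\begin{align*}
\EE\big[\phi(t,y)-\phi(\la x,\theta^*\ra,y)\mid x\big]\ge\mu\,(t-\la x,\theta^*\ra)^2 .
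\end{align*}
\end{condition}

\begin{theorem}\label{thm:pop}
Run Algorithm~\ref{alg:main} with sparsity $s$ and with auxiliary features independent of $S$.
\begin{enumerate}
\item[(a)] For every $\cD$, $\ \EE L_\cD(\hp)-\min_{\Theta_s}L_\cD\le CG\big(\cE+J\sqrt{\Lambda\log(3d)/n}\big)$.
\item[(b)] Under Condition~\ref{con:model}, $\ \EE L_\cD(\hp)-L_\cD(\theta^*)\le CG\cE+CG^2s\log(3nd)/(\mu n)$.
\item[(c)] If $m\ge1$ and the auxiliary features are independent draws from the law of $x$, then the $s$-sparse student satisfies $\EE L_\cD(\tp)\le\EE L_\cD(\hp)+CGs\log(3nd)/m$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) needs the auxiliary features. Without them, every $\epsilon$-DP algorithm with a linear output can be forced to pay $\Omega(s/(n\epsilon))$ for the squared loss; see Proposition~\ref{prop:linear}.
\end{remark}

\subsection{Results for Specific Models}
We now take labels in $[-1,1]$ and consider two losses. \emph{Sparse linear regression} uses $\phi(t,y)=(t-y)^2/2$, and is well specified if $\EE[y\mid x]=\la x,\theta^*\ra$ for some $\theta^*\in\Theta_s$. \emph{Sparse logistic regression} uses $\phi(t,y)=\log(2\cosh(t/2))-yt/2$, which equals $\log(1+e^{-yt})$ for $y=\pm1$. It is well specified if $\EE[y\mid x]=\tanh(\la x,\theta^*\ra/2)$ for some $\theta^*\in\Theta_s$.

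\begin{corollary}\label{cor:reg}
For both models, the following guarantees hold under $\epsilon$-DP.
\begin{enumerate}
\item[(a)] With $m=0$ and sparsity $\min\{s,\lceil(n\epsilon)^{2/3}\rceil\}$, the teacher has excess empirical risk
$\tilde O\big(\min\{\sqrt s/(n\epsilon),(n\epsilon)^{-2/3}\}\big)$ relative to $\Theta_s$, on every dataset.
\item[(b)] In the well-specified model, with sparsity $s$ and $m=n$ independent unlabeled draws of $x$, the $s$-sparse student satisfies, for a fresh draw $x$,
\begin{align*}
\EE\la x,\tp-\theta^*\ra^2\le C\,\frac{s\log(3nd)}{n}+C\,\frac{\sqrt{s\log(3n)}\,\log(3nd)}{n\epsilon}.
\end{align*}
\end{enumerate}
\end{corollary}

The first term in (b) is the usual non-private rate for sparse prediction \citep{raskutti2011}. The next theorem shows that the privacy terms cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:reglower}
Let $n\epsilon\ge3$ and $\delta\le1/(600n)$. In either model, consider an $(\epsilon,\delta)$-DP algorithm that may output any predictor, and that may treat the features and their distribution as public.
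\begin{enumerate}
\item[(a)] On some dataset its excess empirical risk is at least
\begin{align*}
c\min\Big\{\frac{\sqrt s\log(ed/s)}{n\epsilon},\ \Big(\frac{\log(ed/s)}{n\epsilon}\Big)^{2/3},\ 1\Big\}.
\end{align*}
\item[(b)] On some well-specified distribution its excess population risk is at least $c\min\{\sqrt s/(n\epsilon),(n\epsilon)^{-2/3}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $d\ge Cs^3$, that $n\epsilon\ge Cs^{3/2}\log d$, and that $n$ is at most polynomial in $d$. Then the optimal excess empirical risk for regression is $\sqrt s\log d/(n\epsilon)$ to within a factor $O(\sqrt{\log n})$. For generic losses in the same regime it is $s\log d/(n\epsilon)$.
\end{remark}

\section{Conclusions and Future Work}
Without eigenvalue conditions, an unknown support multiplies the cost of privacy by $\sqrt s$ for generic convex losses, and by only logarithmic factors for prediction with generalized linear losses. This settles, in excess risk, the lower bound question of \citet{wang2019b}. The dependence on $s$ that they aimed for is impossible for general smooth losses, and is attainable and optimal for regression.

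Two questions remain. We do not know whether $(\epsilon,\delta)$-DP permits the rate $\tilde O(\sqrt s/(n\epsilon))$ for regression with a linear output and no auxiliary features. We have also not determined which rates can be reached in polynomial time.

\appendix
\section{Additional Results}
\subsection{Sensitivity of the Sparsity Constrained Minimizer}\label{app:sens}
The privacy proof of \citet{wang2019b} asserts that the $s$-sparse minimizer of $L_S(\theta)+\lambda\|\theta\|_2^2/2$ moves by at most $\sqrt{2s}\gamma/(n\lambda)$ in $\ell_2$ norm when one example changes. The argument uses a first-order optimality condition that requires a convex feasible set.

For a counterexample, take the squared loss, $d=2$, $s=1$ and $n$ odd. Let $S$ contain $(n+1)/2$ copies of $(e_1,1)$ and $(n-1)/2$ copies of $(e_2,1)$. With $a=(n+1)/(2n)$, the minimizer is $ae_1/(a+\lambda)$. Changing one $e_1$ to $e_2$ moves it to $ae_2/(a+\lambda)$. Here $\gamma=1$, and the distance exceeds $1/(1+2\lambda)$ for every $n$.

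\subsection{Linear Outputs without Auxiliary Features}
The following is a packing-type bound in the style of \citet{bassily2014}.

\begin{proposition}\label{prop:linear}
Consider the squared loss with $d=s$ and $n\epsilon\ge s^2$. Every $\epsilon$-DP algorithm that has no auxiliary data and outputs $\hat\theta\in\RR^d$ has excess population risk at least $s/(64n\epsilon)$ on some distribution.
\end{proposition}
\begin{proof}
Let $\pi=s/(8n\epsilon)$ and let $z$ be uniform in $\{\pm1\}^s$. With probability $\pi$, an example is $(z,1)$. Otherwise it is $(a\sigma,0)$, where $\sigma$ is a fresh uniform sign vector and $a^2=\pi s/(1-\pi)\le1$. Then
\begin{align*}
2L_\cD(\theta)=\pi s\|\theta\|_2^2+\pi(1-\la z,\theta\ra)^2,
\end{align*}
which equals $\pi/2$ at $z/(2s)\in\Theta_s$.

Condition on the positions of the $R$ examples of the first kind, and on all other examples. The law of $\hat\theta$ has density at most $e^{\epsilon R}$ with respect to its law when these $R$ examples are replaced by $(0,0)$. The latter law does not depend on $z$. Since $\cosh t\le e^{t^2/2}$, the conditional expectation of $\exp(s\la z,\hat\theta\ra-s^2\|\hat\theta\|_2^2/2)$ is at most $e^{\epsilon R}$. Jensen's inequality and $\EE R=\pi n$ give $\EE[2\la z,\hat\theta\ra-s\|\hat\theta\|_2^2]\le1/4$. Hence $2\EE L_\cD(\hat\theta)\ge3\pi/4$, and the average excess risk is at least $\pi/8$.
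\end{proof}

\section{Proofs of the Main Results}
\subsection{Proof of Theorem~\ref{thm:generic}}
We use two lemmas, proved in Appendix~\ref{app:lemmas}. Index the coordinates of $\RR^{sq}$ by $[s]\times[q]$, viewed as $s$ blocks of size $q$. A \emph{word} is a vector with one entry $1/s$ in each block and zeros elsewhere, so every word lies in $\Theta_s$. Fix a positive integer $k$ and put $r_0=\lfloor4k/s\rfloor+1$. A family of words $(\theta_a)_{a\in I}$ is \emph{expanding} if, for every $r\le r_0$, the supports of any $r$ members cover at least $3rs/4$ coordinates. For $B\subseteq I$, let $K_B=\conv(\{0\}\cup\{\theta_a:a\in B\})$.

\begin{lemma}\label{lem:code}
(a) If $|I|(16r_0/q)^{s/4}\le1/4$, then a family of independent uniform words is expanding with probability at least $2/3$.

(b) If the family is expanding, then for every $B\subseteq I$ and every $v$ with $\|v\|_0\le k$,
\begin{align*}
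\dist(v,K_B)+\dist(v,K_{I\setminus B})\ge\|v\|_1/5 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:finger}
Let $p$ be uniform in $[-1,1]^d$. Given $p$, let $z_1,\dots,z_n\in\{\pm1\}^d$ have independent entries with $\EE[z_i\mid p]=p$, and let $\bar z$ be their average. Let $u$ be the output of a $(1,\delta)$-DP algorithm on $(z_1,\dots,z_n)$, with $\|u\|_1\le1$ and $\|u\|_\infty\le1/k$ always. Then $\EE\la\bar z,u\ra\le(n+2)(k^{-1/2}+2\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $q=\lfloor d/s\rfloor$ and $Q=q/s\ge d/(2s^2)$. The losses will depend only on $sq$ coordinates, and we ignore the others. Steps 1--4 prove a constant lower bound in the case
\begin{align}\label{eq:base}
\epsilon=1,\qquad 1\le n\le\frac{s\log Q}{20},\qquad\delta\le\frac1{200n}.
\end{align}
Step 5 deduces the general case.

\medskip\noindent\textbf{Step 1: the instance.}
Put $k=(300n)^2$. Take $W=1000$ for the first claim of the theorem, and $W=\max\{1000,n+1\}$ for the second. Since $r_0\le900s\log^2Q+1$, a large enough $C$ ensures in both cases that
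\begin{align}\label{eq:largeQ}
16r_0/q\le Q^{-1/2},\qquad 80W\le Q^{1/20}.
\end{align}
Let $I=\{0,1\}^n\times[(20W)^s]$, and draw independent uniform words $(\theta_a)_{a\in I}$. By \eqref{eq:base} and \eqref{eq:largeQ}, $4|I|\le Q^{s/10}$. Lemma~\ref{lem:code}(a) shows that the family is expanding with probability at least $2/3$.

For $i\in[n]$ and $b\in\{0,1\}$, let $K_{i,b}=K_B$, where $B$ is the set of indices whose first component has $i$-th bit $b$. An example is a triple $(i,b,z)$ with $z\in\{\pm1\}^{sq}$. Define
\begin{align*}
f(\theta;i,b,z)=\tfrac12\dist(\theta,K_{i,b})+\tfrac12|1-\la z,\theta\ra| .
\end{align*}
This function is nonnegative, convex and $1$-Lipschitz in $\ell_1$ norm. Draw $z_1,\dots,z_n$ as in Lemma~\ref{lem:finger}, and an independent uniform $w\in\{0,1\}^n$. Let $S=\{(i,w_i,z_i)\}_{i=1}^n$, and let $F_S$ be the average of $f$ over $S$.

\medskip\noindent\textbf{Step 2: a good sparse vector exists.}
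Call a coordinate $j$ \emph{good} if at most $n/W$ of $z_{1j},\dots,z_{nj}$ equal $-1$. The number of such entries is uniform on $\{0,\dots,n\}$, independently over $j$. Each coordinate is thus good with probability at least $1/W$. By the Chernoff bound, every block has at least $q/(2W)$ good coordinates, except with probability $se^{-q/(8W)}\le e^{-10}$. When this holds, a uniform word is supported on good coordinates with probability at least $(2W)^{-s}$.

Let $\mathcal G$ be the event that one of the $(20W)^s$ words with index $(w,\cdot)$ is supported on good coordinates. Then $\PP[\mathcal G^c]\le2e^{-10}<10^{-4}$. By Markov's inequality, we may fix an expanding family for which $\PP[\mathcal G^c]\le10^{-3}$ over the draw of $S$.

On $\mathcal G$, the word $\theta^*$ in question lies in every $K_{i,w_i}$ and has $\la\bar z,\theta^*\ra\ge1-2/W$. Therefore
\begin{align}\label{eq:opt}
F_S(\theta^*)\le1/W\le10^{-3}.
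\end{align}
If $W>n$, then $\la z_i,\theta^*\ra=1$ for all $i$, and every example has zero loss at $\theta^*$.

\medskip\noindent\textbf{Step 3: a private output has large loss.}
Let $\hat\theta$ be the output of a $(1,\delta)$-DP algorithm. Let $\vartheta$ be an $\ell_1$-nearest point to $\hat\theta$ in $\{\theta\ge0:\|\theta\|_1\le1\}$. This set contains every $K_{i,b}$, so $\|\vartheta-\hat\theta\|_1\le2F_S(\hat\theta)$. It follows that
\begin{align}\label{eq:proj}
F_S(\vartheta)\le3F_S(\hat\theta).
\end{align}
Define
\begin{align*}
D=\frac1n\sum_i\dist(\vartheta,K_{i,w_i}),\qquad D'=\frac1n\sum_i\dist(\vartheta,K_{i,1-w_i}),\qquad E=1-\la\bar z,\vartheta\ra .
\end{align*}
Each distance is at most $1$, since $0\in K_{i,b}$. Thus $F_S(\vartheta)=(D+E)/2\le3/2$.

Write $\vartheta=u+v$, where $u$ keeps the entries that are at most $1/k$ and $v$ keeps the others. Then $\|v\|_0\le k$. Since $\vartheta\ge0$ and $\bar z\le1$ entrywise,
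\begin{align*}
\|v\|_1\ge1-E-\|u\|_1,\qquad \|u\|_1-\la\bar z,u\ra\le\|\vartheta\|_1-\la\bar z,\vartheta\ra\le E .
\end{align*}
Lemma~\ref{lem:code}(b), applied for each $i$, gives $D+D'+2\|u\|_1\ge\|v\|_1/5$. Combining these inequalities, we obtain
\begin{align}\label{eq:master}
1\le5(D+D')+E+11\|u\|_1\le5(D+D')+12E+11\la\bar z,u\ra .
\end{align}

Privacy controls the two terms of \eqref{eq:master} that are not part of the loss. Let $\vartheta^{(i)}$ be the projected output when $w_i$ is flipped. Then
\begin{align*}
\EE\dist(\vartheta,K_{i,1-w_i})\le e\,\EE\dist(\vartheta^{(i)},K_{i,1-w_i})+\delta=e\,\EE\dist(\vartheta,K_{i,w_i})+\delta,
\end{align*}
where the equality holds because flipping $w_i$ preserves the law of $S$. Hence $\EE D'\le e\,\EE D+\delta$. Lemma~\ref{lem:finger}, applied conditionally on $w$, gives $\EE\la\bar z,u\ra\le3n(k^{-1/2}+2\delta)\le0.04$. Since $5(1+e)<19$, taking expectations in \eqref{eq:master} yields
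\begin{align*}
1\le19\,\EE(D+E)+5\delta+0.44\le38\,\EE F_S(\vartheta)+\tfrac12 .
\end{align*}
So $\EE F_S(\vartheta)\ge1/76$. The event $\mathcal G^c$ contributes at most $0.0015$ to this expectation. By \eqref{eq:proj}, there is a fixed dataset $S\in\mathcal G$ with
\begin{align}\label{eq:alg}
\EE F_S(\hat\theta)\ge\tfrac13\big(\tfrac1{76}-0.0015\big)>0.003 .
\end{align}

\medskip\noindent\textbf{Step 4: smoothing.}
Define the loss as a scaled Moreau envelope,
\begin{align*}
\ell(\theta;\xi)=\frac1{500}\min_{\theta'}\big\{f(\theta';\xi)+250d\,\|\theta-\theta'\|_2^2\big\}.
\end{align*}
It is nonnegative, convex, $d$-smooth and $1$-Lipschitz in $\ell_1$ norm. As $f$ is $\sqrt d$-Lipschitz in $\ell_2$ norm, we have $f-10^{-3}\le500\,\ell\le f$. By \eqref{eq:opt} and \eqref{eq:alg}, the excess risk on $S$ is at least $c_0=10^{-3}/500$. Every zero of $f(\cdot;\xi)$ is a global minimizer of $\ell(\cdot;\xi)$, which gives the second claim.

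\medskip\noindent\textbf{Step 5: general $n$ and $\epsilon$.}
Let $g=\lfloor1/\epsilon\rfloor$ and $n_0=\min\{\lfloor n/g\rfloor,\lfloor s\log Q/20\rfloor\}\ge1$. Use the loss constructed above for $n_0$ examples, together with a dummy example whose loss is identically zero. Given $n_0$ examples, repeat each $g$ times, pad with dummies to size $n$, and run the given algorithm. By Lemma~\ref{lem:basic}, this procedure is $(1,eg\delta)$-DP, and $eg\delta\le1/(200n_0)$. Steps 1--4 apply to it. The excess risk on the padded dataset is therefore at least
\begin{align*}
c_0\,\frac{gn_0}{n}\ge c\min\Big\{1,\frac{s\log(d/s^2)}{n\epsilon}\Big\}.
\end{align*}
This completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twostage}}
\begin{proof}
Let $\beta=n\epsilon/8$. For $T\subseteq[d]$ of size $s$, let $B_T$ be the set of vectors in $B_1$ supported on $T$, and let $V_S(T)=\min_{B_T}L_S$. Draw $T$ with probability proportional to $e^{-\beta V_S(T)}$. Then draw $\theta\in B_T$ with density proportional to $e^{-\beta L_S(\theta)}$. On $B_1$, the function $L_S-L_{S'}$ takes values in an interval of length $4/n$. Each stage is thus $\epsilon/2$-DP by Lemma~\ref{lem:em}.

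The first stage loses at most $s\log(ed/s)/\beta$. For the second, let $Z(\beta)=\int_{B_T}e^{-\beta(L_S-V_S(T))}$. Shrinking $B_T$ towards a minimizer and using convexity gives $Z(\lambda\beta)\ge\lambda^{-s}Z(\beta)$ for $\lambda\ge1$. Differentiating at $\lambda=1$ shows that $\EE[L_S(\theta)\mid T]-V_S(T)\le s/\beta$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:chain} and Corollary~\ref{cor:sparse}}
We need the following consequence of Maurey's argument, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:maurey}
For every $\theta\in\Theta$ and any $n+m$ points of $[-1,1]^d$, there is a chain with last link $\theta$ that fits all of these points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Apply Lemma~\ref{lem:maurey} to the private and auxiliary features together. It shows that $\Omega$ is nonempty and that
\begin{align}\label{eq:represent}
\min_{\omega\in\Omega}L_S(h_\omega)\le\min_{\theta\in\Theta}L_S(\theta).
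\end{align}

We first prove privacy. Fix $\theta_1,\dots,\theta_{j-1}$. The set $U_j$ then does not depend on $S$. Any two chains $\omega,\omega'$ with this prefix satisfy
\begin{align*}
|h_\omega(x)-h_{\omega'}(x)|\le2\sum_{i\ge j}\rho_i\le4\rho_j\qquad\text{for every }x .
\end{align*}
For adjacent $S,S'$, the difference $L_S(h_\omega)-L_{S'}(h_\omega)$ involves just two examples. As $\omega$ ranges over the chains with this prefix, it therefore stays in an interval of length $8G\rho_j/n$. The difference $V_S^j(u)-V_{S'}^j(u)$ lies in the same interval for every $u\in U_j$, because both terms are minima over the same set of chains. By Lemma~\ref{lem:em}, step $j$ is $\epsilon_j$-DP. Finally, $\sum_j\epsilon_j\le\epsilon/(4-2\sqrt2)<\epsilon$.

We now bound the risk. Let $v_0=\min_\Omega L_S(h_\omega)$ and $v_j=V_S^j(\theta_j)$. Then $v_J=L_S(\hp)$ and $\min_{U_j}V_S^j=v_{j-1}$. Lemma~\ref{lem:em} and \eqref{eq:sizes} give
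\begin{align*}
\EE[v_j-v_{j-1}]\le\frac{8G\rho_j\,4^j\log(3d)}{n\epsilon_j}=\frac{160\,G\sqrt\Lambda\log(3d)}{n\epsilon}\,2^{(J+j)/2}.
\end{align*}
We have $\sum_{j\le J}2^{(J+j)/2}\le4\cdot2^J$, and \eqref{eq:sizes} gives $2^J\log(3d)\le2\sqrt{\log(3d)\log(3d|\Theta|)}$. Summing over $j$ and using \eqref{eq:represent} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We have $|\Theta|\le(d(2ns+1))^s\le(3nd)^{2s}$, so $\log(3d|\Theta|)\le3s\log(3nd)$. Rounding the entries of $\theta\in\Theta_s$ towards zero gives a point of $\Theta$ within $\ell_1$ distance $1/n$. This changes $L_S$ by at most $G/n\le G\cE$. Now apply Theorem~\ref{thm:chain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}
\begin{proof}
Let $N_j=|\cM_1|\cdots|\cM_j|$ and $N=N_J$. By \eqref{eq:sizes}, $\log N_j\le2\cdot4^j\log(3d)$ and $\log N\le24s\log(3nd)$. All maxima below are over the $N$ chains unless stated otherwise.

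(a) Let $h_\omega^j$ be the predictor \eqref{eq:chain} with the sum stopped at $j$, so that $h_\omega^0=0$. As $\omega$ varies, the increment $\phi(h_\omega^j(x),y)-\phi(h_\omega^{j-1}(x),y)$ ranges over at most $N_j$ functions, each bounded by $G\rho_j$ in absolute value. Hoeffding's maximal inequality, applied at each level, gives
\begin{align*}
\EE\max_\omega\big[L_\cD(h_\omega)-L_S(h_\omega)\big]\le\sum_{j=1}^JG\rho_j\sqrt{\frac{2\log N_j}{n}}\le10GJ\sqrt{\frac{\Lambda\log(3d)}{n}} .
\end{align*}
Combine this with Corollary~\ref{cor:sparse} and $\EE\min_{\Theta_s}L_S\le\min_{\Theta_s}L_\cD$.

(b) For a fixed chain, let $X=\phi(h_\omega(x),y)-\phi(\la x,\theta^*\ra,y)$. Write $R_\omega$ for its mean and $\hat R_\omega$ for its average over $S$. Then $|X|\le2G$, and Condition~\ref{con:model} gives $\EE X^2\le G^2R_\omega/\mu$. Taking $|t-\la x,\theta^*\ra|=1$ in that condition shows that $\mu\le G$. Thus $\lambda=\mu/(2G^2)$ satisfies $|\lambda X|\le1$, and
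\begin{align*}
\EE e^{-\lambda X}\le1-\lambda R_\omega+\lambda^2\EE X^2\le e^{-\lambda R_\omega/2}.
\end{align*}
Hence $\EE\exp(\lambda n(R_\omega/2-\hat R_\omega))\le1$. Summing over chains and applying Jensen's inequality, we get $\EE\max_\omega(R_\omega/2-\hat R_\omega)\le\log N/(\lambda n)$. The chosen chain has $\EE\hat R_\omega\le CG\cE$ by Corollary~\ref{cor:sparse}, and the claim follows.

(c) Let $p_\omega$ be the probability that $\omega$ does not fit a random $x$. Then $\PP[\omega\in\Omega]\le e^{-mp_\omega}$, so $\PP[\max_{\omega\in\Omega}p_\omega>t]\le Ne^{-mt}$. Integrating gives $\EE\max_{\omega\in\Omega}p_\omega\le(1+\log N)/m$. The teacher and the student agree on every $x$ that the chosen chain fits. Elsewhere their losses differ by at most $2G$.
\end{proof}

\section{Proofs of Specific Examples}
\subsection{Proof of Corollary~\ref{cor:reg}}
\begin{proof}
Both losses have $G\le2$ and $\phi''\le1$.

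(a) Let $r$ be the sparsity used. If $r=s$, apply Corollary~\ref{cor:sparse}. Otherwise $r=\lceil(n\epsilon)^{2/3}\rceil$. Every $\theta\in B_1$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_d\}$. The average $\bar a$ of $r$ independent copies lies in $\Theta_r$, and $\la x,\bar a\ra$ has mean $\la x,\theta\ra$ and variance at most $1/r$. Hence $\min_{\Theta_r}L_S\le\min_{B_1}L_S+1/(2r)$. By Corollary~\ref{cor:sparse}, the excess risk is $\tilde O(\sqrt r/(n\epsilon)+1/r)=\tilde O((n\epsilon)^{-2/3})$.

(b) In both well-specified models, $t\mapsto\EE[\phi(t,y)\mid x]$ has zero derivative at $\la x,\theta^*\ra$, and $\phi''\ge1/6$ on $[-1,1]$. So Condition~\ref{con:model} holds with $\mu=1/12$. Parts (b) and (c) of Theorem~\ref{thm:pop} bound $\EE L_\cD(\tp)-L_\cD(\theta^*)$, which is at least $\mu\,\EE\la x,\tp-\theta^*\ra^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reglower}}
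Both parts use a Hadamard design, as in the reconstruction attack of \citet{dwork2008}. For $r$ a power of $4$, let $H\in\{\pm1\}^{r\times r}$ satisfy $H^\top H=rI$. Unused features are set to zero. In both constructions, only the labels depend on the hidden signs $\sigma$.

\begin{proof}[Proof of part (a)]
Let $g=\lfloor1/\epsilon\rfloor$ and $b=\min\{\lfloor\log_2(2d/s)\rfloor,\lfloor n\epsilon/3\rfloor\}\ge1$. Let $r\ge1$ be the largest power of $4$ with $r\le s$ and $3r^{3/2}b\le n\epsilon$. It suffices to prove a lower bound of $\sqrt r\,b/(240n\epsilon)$.

Use $r2^{b-1}\le d$ coordinates, indexed by pairs $(j,\zeta)$ with $j\in[r]$, $\zeta\in\{\pm1\}^b$ and $\zeta_1=1$. For $(i,a)\in[r]\times[b]$, let $x^{ia}$ have entry $H_{ij}\zeta_a$ in coordinate $(j,\zeta)$. Given $T\in\{\pm1\}^{r\times b}$ with rows $T_j$, and $\lambda\in[0,1]$, put weight $\lambda T_{j1}/r$ on coordinate $(j,T_{j1}T_j)$ for each $j$. This defines $\theta\in\Theta_s$ with
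\begin{align}\label{eq:had}
\la x^{ia},\theta\ra=\lambda(HT)_{ia}/r .
\end{align}

Draw $\sigma\in\{\pm1\}^{r\times b}$ uniformly. For each $(i,a)$, include $g\sqrt r$ copies of each of $(x^{ia},1)$ and $(x^{ia},-1)$, and $g$ copies of $(x^{ia},\sigma_{ia})$. With $\kappa=1/(2\sqrt r+1)$, this group has $g/\kappa$ examples and mean label $\kappa\sigma_{ia}$. The total size is at most $3r^{3/2}bg\le n$. Pad the dataset with copies of $(0,0)$, on which no predictor beats a linear one. (Two such copies are equivalent to the pair $(0,1),(0,-1)$.)

Define the \emph{gain} of a prediction $t$ on a group as the average loss of $0$ minus the average loss of $t$. If the mean label is $\bar y$, the gain is $\bar y\tau-\tau^2/2$ with $\tau=t$ for the squared loss. It is $\bar y\tau-\log\cosh\tau$ with $\tau=t/2$ for the logistic loss. In both cases the gain is affine in $\bar y$, at least $\bar y\tau-\tau^2/2$, and at most $\bar y^2$. For the logistic loss, the last bound holds because the supremum over $\tau$ is the Kullback--Leibler divergence of $\mathrm{Bernoulli}((1+\bar y)/2)$ from $\mathrm{Bernoulli}(1/2)$, which is at most the $\chi^2$ divergence $\bar y^2$.

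\emph{The comparator.} Take $T=\sign(H^\top\sigma)$, breaking ties arbitrarily. Since $\kappa\sqrt{2r}\le1$, equation \eqref{eq:had} realizes $\tau=\kappa HT/\sqrt{2r}$ in both models. Khintchine's inequality \citep{szarek1976} gives $\EE|(H^\top\sigma)_{ja}|\ge\sqrt{r/2}$. The expected sum of the gains over all groups is therefore at least
\begin{align*}
\frac{\kappa^2}{\sqrt{2r}}\sum_{j,a}\EE|(H^\top\sigma)_{ja}|-\frac{\kappa^2}{4r}\,r^2b\ge\frac{\kappa^2rb}{4}.
\end{align*}

\emph{The algorithm.} Fix a group, and let $\bar\sigma$ be the conditional mean of $\sigma_{ia}$ given the output. The expected gain on this group is at most $\kappa^2\EE\bar\sigma^2$. Let $p_\pm$ be the densities of the output given $\sigma_{ia}=\pm1$, so that $\bar\sigma=(p_+-p_-)/(p_++p_-)$. By Lemma~\ref{lem:basic}, $\int(p_+-ep_-)_+\le eg\delta\le1/200$, and likewise with the signs exchanged. With $\eta=\tanh(1/2)$, we obtain
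\begin{align*}
\EE(\bar\sigma-\eta)_+=\frac{1-\eta}{2}\int(p_+-ep_-)_+\le\frac1{400},
\end{align*}
and the same bound holds for $-\bar\sigma$. Hence $\EE\bar\sigma^2\le\eta^2+2\EE(|\bar\sigma|-\eta)_+\le\eta^2+0.01<0.225$.

Each group has weight $g/(\kappa n)$ in $L_S$. Averaged over $\sigma$, the excess risk is thus at least
\begin{align*}
\frac{g}{\kappa n}\cdot\frac{\kappa^2rb}{40}\ge\frac{\sqrt r\,b}{240\,n\epsilon},
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $r$ be the largest power of $4$ with $r\le s$ and $r^{3/2}\le n\epsilon$, and let $\pi=\sqrt r/(4n\epsilon)$. Let $x$ equal each row of $H$ with probability $\pi$, and $0$ otherwise. For uniform $\sigma\in\{\pm1\}^r$, set $\theta^*=H^\top\sigma/r^{3/2}$. Then $\|\theta^*\|_1\le\sqrt r\|\theta^*\|_2=1$ and $H\theta^*=\sigma/\sqrt r$. Draw $y\in\{\pm1\}$ from the well-specified model.

Flipping $\sigma_i$ changes the law of an example by at most $\pi/\sqrt r$ in total variation. The two samples can thus be coupled to share their features and to differ in at most $n\pi/\sqrt r$ labels in expectation. Adjacent datasets give output laws within total variation distance $\epsilon+\delta\le2\epsilon$. So flipping $\sigma_i$ changes the law of the output by at most $1/2$.

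It follows that, with probability at least $1/4$, the prediction $t$ on row $i$ has $t\sigma_i\le0$. By convexity and Condition~\ref{con:model}, such a prediction has conditional excess loss at least $1/(12r)$. The conditional excess loss is always nonnegative. Summing over the $r$ rows gives an average excess risk of at least $\pi/48$.
\end{proof}

\section{Proofs of Additional Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
(a) Fix $r\le r_0$ indices, and reveal the $rs$ support positions of their words one at a time. Each coincides with an earlier position with conditional probability at most $r_0/q$. Expansion fails for these indices only if more than $rs/4$ positions are repeats. This has probability at most $2^{rs}(r_0/q)^{rs/4}=(16r_0/q)^{rs/4}$. A union bound gives total failure probability at most $\sum_{r\ge1}4^{-r}=1/3$.

(b) Let $A$ be the set of indices whose words have at least half of their support inside $\supp(v)$. Any $r$ of these words cover at most $k+rs/2$ coordinates. For $r=r_0$, this is less than $3rs/4$. Hence $|A|<r_0$.

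Let $y=\sum_{a\in B}\lambda_a\theta_a$ and $y'=\sum_{a\notin B}\lambda_a\theta_a$, with $\lambda_a\ge0$, be nearest points to $v$ in $K_B$ and $K_{I\setminus B}$. Put $\Delta=\|y-v\|_1+\|y'-v\|_1$. The mass of $y+y'$ outside $\supp(v)$ is at most $\Delta$, so $\sum_{a\notin A}\lambda_a\le2\Delta$. Also, $\sum_a\lambda_a=\|y\|_1+\|y'\|_1\ge2\|v\|_1-\Delta$. Let $\chi=\sum_{a\in A}\pm\lambda_a\theta_a$, with a plus sign exactly when $a\in B$. Then
\begin{align}\label{eq:list}
\sum_{a\in A}\lambda_a\ge2\|v\|_1-3\Delta,\qquad\|\chi\|_1\le\|y-y'\|_1+2\Delta\le3\Delta .
\end{align}

Expansion prevents much cancellation in $\chi$. Every subset of $A$ expands, so
\begin{align*}
\sum_j\max_{a\in A}\lambda_a\theta_{aj}=\frac1s\int_0^\infty\Big|\bigcup_{a\in A:\,\lambda_a>t}\supp(\theta_a)\Big|\,dt\ge\frac34\sum_{a\in A}\lambda_a ,
\end{align*}
where an empty maximum is zero. In each coordinate, $|\chi_j|\ge2\max_{a\in A}\lambda_a\theta_{aj}-\sum_{a\in A}\lambda_a\theta_{aj}$. Summing over $j$ gives $\|\chi\|_1\ge\frac12\sum_{a\in A}\lambda_a$. Together with \eqref{eq:list}, this yields $\|v\|_1\le9\Delta/2$.
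\end{proof}

\subsection{Proof of Lemma~\ref{lem:finger}}
\begin{proof}
By Laplace's rule of succession, $\EE[p\mid z_1,\dots,z_n]=n\bar z/(n+2)$. Given the $z_i$, the output $u$ is independent of $p$. Therefore
\begin{align}\label{eq:finger}
\frac1n\sum_{i=1}^n\EE\la z_i-p,u\ra=\frac2{n+2}\,\EE\la\bar z,u\ra .
\end{align}
Fix $i$, and let $u'$ be the output when $z_i$ is replaced by a fresh draw given $p$. Put $X=\la z_i-p,u\ra$ and $X'=\la z_i-p,u'\ra$. Both lie in $[-2,2]$. Given $p$ and $u'$, the entries of $z_i-p$ are independent and centered, with variance at most $1$. So $\EE X'=0$ and $\EE X'^2\le\EE\|u'\|_2^2\le1/k$. Hence $\EE X'_+=\EE X'_-\le1/(2\sqrt k)$.

Privacy gives $\EE X_+\le e\,\EE X'_++2\delta$ and $\EE X_-\ge e^{-1}\EE X'_--2\delta$. Thus $\EE X\le\sinh(1)/\sqrt k+4\delta\le2(k^{-1/2}+2\delta)$. Substituting into \eqref{eq:finger} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:maurey}}
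\begin{proof}
Let $a$ equal $\sign(\theta^{(i)})e_i$ with probability $|\theta^{(i)}|$, where $\theta^{(i)}$ is the $i$-th entry of $\theta$, and let $a=0$ with the remaining probability. Then $\EE a=\theta$ and $|\la x,a\ra|\le1$ for $x\in[-1,1]^d$. For $1\le j<J$, let $\bar a\in\cM_j$ be the average of $4^j$ independent copies of $a$. By Hoeffding's inequality,
\begin{align*}
\PP\big[|\la x,\bar a-\theta\ra|>\sqrt{2\Lambda}\,2^{-j}\big]\le2e^{-\Lambda}=\frac1{2(n+m)} .
\end{align*}
So some $\theta_j\in\cM_j$ satisfies $|\la x,\theta_j-\theta\ra|\le\sqrt{2\Lambda}\,2^{-j}$ at all $n+m$ points. The same inequality holds for $\theta_0=0$ and for $\theta_J=\theta$. By the triangle inequality, $|\la x,\theta_j-\theta_{j-1}\ra|\le3\sqrt{2\Lambda}\,2^{-j}\le\rho_j$ for every $j\in[J]$ at each of these points.
\end{proof}

\end{document}
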